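\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\convD}{\stackrel{D}{\longrightarrow}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cT}{{\cal T}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf The Sharp Range of Oracle Inference for Homogeneity Pursuit in Single Index Panel Models}
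\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity pursuit finds the parameters that the individuals of a panel have in common, and pools the data to estimate them. For single index models with $m$ individuals, $T$ periods and $p$ free index coefficients, Lian, Qiao and Zhang obtained asymptotic normality at the pooled rates $(mpT)^{-1/2}$ and $(mT)^{-2/5}$, allowing serial dependence and arbitrary dependence between the covariates of different individuals. Their conditions require $m=o(T^{1/2})$. We construct estimators which have these properties for $m=o(T^4)$, and for $m=o(T^{2s})$ when the link functions have $s$ derivatives. The range is exact: outside it, no estimator of the coefficients has the same limit law uniformly over the model, even if the groups are known. For the coefficients we also remove the assumption that the link functions form groups. We reduce the required gap between distinct coefficients from $mp\sqrt{\log T/T}$ to $\sqrt{\log T/T}$, up to a logarithmic factor for the largest $p$, and show that this order is needed for recovering the groups when $m$ grows as a power of $T$.
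\end{abstract}

\noindent{\bf Keywords and phrases:} Common covariates, homogeneity pursuit, minimax lower bound, single index models, strong mixing.

\section{Introduction}

\subsection{Preamble}

A regression fitted to a whole panel hides the differences between individuals, and a separate regression for each individual makes no use of their similarities. Homogeneity pursuit assumes that the individual parameters take a few distinct values, and learns from the data which of them coincide. Ke, Fan and Wu (2015) approached this problem by penalisation. Ke, Li and Zhang (2016) applied binary segmentation to sorted individual estimates, and Wang and Su (2021) extended that method to nonlinear parametric panels. Other approaches to latent groups include Bonhomme and Manresa (2015), Su, Shi and Phillips (2016), Vogt and Linton (2017), and Zhu, Jin and Han (2026). The usual goal is an oracle theorem, which gives the final estimator the limit law it would have with known groups. In parametric models such theorems can hold when the number $m$ of individuals is very much larger than the number $T$ of periods; see Bonhomme and Manresa (2015) and Dzemski and Okui (2021).

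Lian, Qiao and Zhang (2017), henceforth LQZ, developed homogeneity pursuit for single index models, where the link functions are unknown as well. Their theory does not restrict the dependence between the covariates of different individuals. This matters in applications: in their portfolio example, every individual has the same three factors as covariates. However, the theory covers only narrow panels, with $m=o(T^{1/2})$, and the separation it requires between groups increases with $m$.

Several other papers treat parts of the problem. Chen, Gao and Li (2013) allow individual link functions when all individuals have the same index vector. Dong, Gao and Peng (2015) study a single index panel with cross-sectional dependence and no latent groups. Zhao, Cheng and Liu (2016) pool independent subpopulations in a partially linear model, and Teng et al.\ (2026) consider latent classes with a common link in a cross section. As far as we know, it has remained open how wide a panel can be for the oracle theorem of LQZ to hold. This paper answers that question.

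\subsection{The single index models with homogeneity structure}

Write the covariate as $X_{it}=(X_{it,0},\bar X_{it}\tp)\tp$, with $\bar X_{it}\in\mathbb R^p$. The model is
\begin{equation}\label{model}
y_{it}=g_i(X_{it,0}+\bar X_{it}\tp\beta_i)+\epsilon_{it},\qquad i=1,\ldots,m;\quad t=1,\ldots,T.
\end{equation}
There are an unknown partition $G_{2,1},\ldots,G_{2,H_2}$ of the $mp$ pairs $(i,j)$ and unknown numbers $\eta_1<\cdots<\eta_{H_2}$ such that
\begin{equation}\label{homo}
\beta_{ij}=\eta_k\quad\mbox{when }(i,j)\in G_{2,k}.
\end{equation}
Let $\gamma_2=\min_k(\eta_{k+1}-\eta_k)$, with $\gamma_2=\infty$ if $H_2=1$. LQZ also assume that the $g_i$ form a fixed number of separated groups of comparable sizes.

Theorem 2 of LQZ gives normal limits for $\beta_{ij}$ at rate $(mpT)^{-1/2}$ and for $g_i(u)$ at rate $(mT)^{-2/5}$. Its conditions, which we quote from the arXiv version, include
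\begin{equation}\label{old}
m^{6/5}p\log T=o(T^{3/5}),\qquad p^3\log^3T=o(T),\qquad \gamma_2\gg mp\sqrt{\log(mT)/T}.
\end{equation}
For links with $s\ge2$ derivatives, where $s=2$ is the case of LQZ, we replace (\ref{old}) by
\begin{equation}\label{new}
m=o(T^{2s}),\qquad p=O(T^{1/3}),\qquad \gamma_2\ge Ca_T,\quad a_T:=\sqrt{\frac{\log T}{T}}+\Big(\frac pT\Big)^{3/4}\log^3T.
\end{equation}
Our coefficient estimator has the same asymptotic covariance as theirs, and its theory allows all $m$ links to differ, by arbitrary amounts. Homogeneity of the links is used only to estimate the links. We then prove that the condition $m=o(T^{2s})$ cannot be weakened, because with common covariates the whole panel observes the link at only $T$ points. Our regularity conditions are close to those of LQZ, and the differences are listed in Remark \ref{rmk:ass}.

Section 2 describes the estimators and Section 3 states their properties, together with the lower bounds. The conditions and main proofs are in Appendix A, and the lemmas are in Appendix B.

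\section{Estimation procedure}

\subsection{Estimation method}

Put $U_{it}(b)=X_{it,0}+\bar X_{it}\tp b$ and $h=(mT)^{-1/(2s+1)}$. The links lie in a class $\cG$ of smooth functions and $\beta_i$ lies in a bounded set $\cB_i$, both specified in Appendix A.1. The supports of the indices contain a fixed interval $\cI$. Choose four folds $\cT_1,\ldots,\cT_4$, each of $n=\lfloor T/4\rfloor-\lceil\sqrt T\rceil$ consecutive periods, at distance at least $\sqrt T$ from each other. Fold labels are read modulo 4. Inverses of singular matrices are Moore--Penrose inverses.

\medskip\noindent{\bf Stage 1} ({\it Initial Estimation}). Let $\cN_i$ be the product of a minimal $T^{-2/5}$-net of $\cG$ in the supremum norm and a minimal $T^{-1}$-net of $\cB_i$. For each individual $i$ and fold $\nu$, let the pilot $(\tilde g_{i\nu},\tilde b_{i\nu})$ minimise
\[
\sum_{t\in\cT_\nu}\{y_{it}-g(U_{it}(b))\}^2\quad\mbox{over }(g,b)\in\cN_i .
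\]
For $t\in\cT_2$ put $V_{it}=\tilde g_{i1}'(U_{it}(\tilde b_{i1}))\bar X_{it}$. Divide the line into cells of length $T^{-1/2}$. Let $\dot V_{it}$ be $V_{it}$ minus the average of the $V_{it'}$, $t'\in\cT_2$, for which $U_{it'}(\tilde b_{i1})$ is in the same cell as $U_{it}(\tilde b_{i1})$. The initial estimators are $\tilde g_i=\tilde g_{i1}$ and
\begin{equation}\label{init}
\tilde\beta_i=\tilde b_{i1}+\Big(\sum_{t\in\cT_2}\dot V_{it}\dot V_{it}\tp\Big)^{-1}\sum_{t\in\cT_2}\dot V_{it}y_{it}.
\end{equation}

\medskip\noindent{\bf Stage 2} ({\it Homogeneity Pursuit}). Sort the $mp$ numbers $\tilde\beta_{ij}$ and cut the list wherever two neighbours differ by more than a threshold $\lambda_2$. This gives groups $\hat G_{2,1},\ldots,\hat G_{2,\hat H_2}$, in increasing order. Let $\tilde\eta$ be the vector of group averages. Let $\hat J_i$ be the $p\times\hat H_2$ matrix whose $(j,k)$ entry is $1\{(i,j)\in\hat G_{2,k}\}$. For the links, put
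\[
\hat G(i)=\{i':\|\tilde g_{i'}-\tilde g_i\|_{L^2(\cI)}\le\lambda_1\}.
\]

\medskip\noindent{\bf Stage 3} ({\it Final Estimation}). We estimate $\theta_0=\sqrt p\,\eta$, using the regressors $W_{it}=p^{-1/2}\hat J_i\tp\bar X_{it}$. We first define one update of a trial value $\theta$, with cell length $\delta$.

Fix $i$ and $\nu$, and omit them from the notation. Write $U_t=X_{it,0}+W_{it}\tp\theta$. The folds $\cP=\cT_\nu$, $\cF=\cT_{\nu+1}$, $\cC=\cT_{\nu+2}$ and $\cE=\cT_{\nu+3}$ serve for the pilot, fitting, centring and evaluation, respectively. Let
\[
I_k=[k\delta,(k+1)\delta),\qquad \pi_k(x)=1\{x\in I_k\}\big(1,\ x/\delta-k,\ \ldots,\ (x/\delta-k)^{s-1}\big)\tp,
\]
and let $N_k^{\cF}$ and $N_k^{\cC}$ count the periods of $\cF$ and $\cC$ with $U_t\in I_k$. For a constant $\tau>0$ set
\[
Q_k=\sum_{t\in\cF}\pi_k(U_t)\pi_k(U_t)\tp,\qquad
\chi_k=1\{\lambda_{\min}(Q_k)\ge\tau n\delta\},\qquad
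\omega_k=\frac{\chi_k\,\tilde g_{i\nu}'(k\delta)}{N_k^{\cF}},
\]
with $0/0=0$. For $U_t\in I_k$ with $\chi_k=1$, define the weights
\begin{align}
z_t&=\omega_k\sum_{t'\in\cC}1\{U_{t'}\in I_k\}(W_t-W_{t'}),&&t\in\cE,\label{zE}\\
z_t&=-M_kQ_k^{-1}\pi_k(U_t),\qquad M_k=\sum_{t'\in\cE}z_{t'}\pi_k(U_{t'})\tp,&&t\in\cF.\label{zF}
\end{align}
All other weights are zero. By construction $\sum_tz_t\pi_k(U_t)\tp=0$ for every $k$. With $i$ and $\nu$ restored, the update is
\begin{equation}\label{update}
\Psi(\theta,\delta)=\theta+\Big(\sum_{i,\nu,t}z_{it}^\nu\,\tilde g_{i\nu}'(U_{it})W_{it}\tp\Big)^{-1}\sum_{i,\nu,t}z_{it}^\nu y_{it}.
\end{equation}

Let $[\theta]_\Delta$ denote $\theta$ with every coordinate rounded to a nearest multiple of $\Delta$. Put
\[
\Delta_r=\max\{T^{-(3+r)/10},(mT)^{-1/2}\},\qquad \delta_r=\max\{h,\Delta_r^{3/4}\}.
\]
Starting from $\theta^{(0)}=\sqrt p\,\tilde\eta$, compute $\theta^{(r+1)}=\Psi([\theta^{(r)}]_{\Delta_r},\delta_r)$ for $r=0,\ldots,10s+1$, and call the last value $\hat\theta$. The final coefficient estimators are $\hat\eta=p^{-1/2}\hat\theta$ and $\hat\beta_i=\hat J_i\hat\eta$.

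To estimate $g_i(u)$, compute the indices $U_{i't}$ at $[\hat\theta]_{(mT)^{-1/2}}$. Regress $y_{i't}$ on a polynomial of degree $s-1$ in $U_{i't}-u$, using all $(i',t)$ with $i'\in\hat G(i)$ and $|U_{i't}-u|\le h$. The fitted intercept is $\hat g_i(u)$.

\begin{rmk}\rm
Several ingredients are known. Sample splitting for efficient estimation goes back at least to Schick (1986). Undersmoothing two nuisance estimators on separate folds is an idea of Newey and Robins (2018), and the differences in (\ref{zE}) resemble those of Honor\'e and Powell (2005). The rounding is Le Cam's discretisation device (van der Vaart, 1998, Section 5.7). The difficulty here is that approximation errors need not average out across individuals. Each individual's approximation error must therefore be $o_p((mT)^{-1/2})$, which for $s=2$ may be close to $T^{-5/2}$, while the number of observations in a cell may diverge arbitrarily slowly. For this reason the sum over $\cC$ in (\ref{zE}) is divided by a count from another fold. The weight is then linear in the centring sample, and serial dependence causes no ratio bias.
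\end{rmk}

\subsection{Selection of tuning parameters}

Let $L$ be the constant in the conditions of Appendix A.1. We take any fixed $\tau>0$ that is at most $(2L)^{-1}$ times the smallest eigenvalue of the matrix $(1/(j+k-1))_{j,k\le s}$. Admissible ranges for $\lambda_1$ and $\lambda_2$ are given in Theorem \ref{thm:main}. The number of groups need not be known. The pilot requires a global search, and all later steps are explicit. We do not study fast computation of the pilot or data driven tuning.

\section{Asymptotic properties}

All limits are taken as $T\to\infty$. The dimensions, parameters, links and distributions may change with $T$, provided that the constants in the conditions stay fixed. The results thus hold uniformly over the models satisfying these conditions. Put
\[
e_T=\sqrt{(p+T^{1/5})/T}\,\log^2T.
\]
We first bound the errors of the estimators which use one individual at a time.

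\begin{thm}\label{thm:init}
{\rm (Over-fitting case).} Assume (A1)--(A6) of Appendix A.1 and $m\le T^{2s}$. There is a constant $C_1$ such that, with probability tending to one,
\[
\max_{i,j}|\tilde\beta_{ij}-\beta_{ij}|\le C_1a_T,\qquad \max_i\|\tilde g_i-g_i\|_{L^2(\cI)}\le C_1e_T.
\]
\end{thm}

To state the main theorem, let $J_i$ be the true membership matrix, $U^0_{it}=U_{it}(\beta_i)$, and
\[
Z_{it}=p^{-1/2}g_i'(U^0_{it})J_i\tp\{\bar X_{it}-E(\bar X_{it}\mid U_{it}^0)\}.
\]
Define
\[
A=\frac1m\sum_iEZ_{it}Z_{it}\tp,\qquad \Sigma=\var\Big(\frac1{\sqrt{mT}}\sum_{i,t}Z_{it}\epsilon_{it}\Big),\qquad \Theta=A^{-1}\Sigma A^{-1}.
\]
For a given individual $i$, let $G(i)$ be the set of individuals whose links equal $g_i$ on $\cI$. Let $\gamma_1=\min_{i'\notin G(i)}\|g_{i'}-g_i\|_{L^2(\cI)}$, with $\min\emptyset=\infty$.

\begin{thm}\label{thm:main}
{\rm (Correct-fitting case).} Assume (A1)--(A6), $m=o(T^{2s})$, and $3C_1a_T\le\lambda_2\le\gamma_2/2$.
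\begin{enumerate}
\item[(i)] The partition in (\ref{homo}) is recovered with probability tending to one. The eigenvalues of $\Theta$ are bounded and bounded away from zero, and
\[
(mpT)^{1/2}\Theta^{-1/2}(\hat\eta-\eta)\convD N(0,I_{H_2}).
\]
In particular, $(mpT)^{1/2}\Theta_{kk}^{-1/2}(\hat\beta_{ij}-\beta_{ij})\convD N(0,1)$ for $(i,j)\in G_{2,k}$.
\item[(ii)] Suppose also that (A7) holds for individual $i$ and that $3C_1e_T\le\lambda_1\le\gamma_1/2$. For every fixed $u$ in the interior of $\cI$,
\[
(mT)^{s/(2s+1)}\sigma_i(u)^{-1}\{\hat g_i(u)-g_i(u)-r_i(u)\}\convD N(0,1),
\]
where $\sigma_i(u)\asymp1$ and $r_i(u)=O((mT)^{-s/(2s+1)})$ are nonrandom and are defined in Appendix A.4.
\end{enumerate}
\end{thm}

The matrix $(mpT)^{-1}\Theta$ is the oracle covariance of LQZ, written for $\eta$. Part (i) attains it without homogeneity or separation of the links. For $s=2$, part (ii) has the rate and the order of bias in their theorem; its constants are those of a local linear fit. It concerns only the group of individual $i$, and the remaining links need not form groups. LQZ require distinct spline coefficients of the links to differ by much more than $m^{6/5}T^{-3/10}$. Our link separation $e_T$ is $o(T^{-3/10})$ and does not depend on $m$. We do not claim that $e_T$ is optimal.

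Finally we show that the range of $m$ cannot be enlarged. Take $p=1$, and give all individuals the same covariate
\begin{equation}\label{design}
X_{it}=\big(x_t,\ (1-x_t^2)\xi_t\big)\tp .
\end{equation}
Here $x_t$ is uniform on $[-1,1]$, $\xi_t$ is uniform on $\{-1,1\}$, the errors are $N(0,1)$, and all these variables are independent. Let $\cM$ be the family of such models in which all individuals have the same coefficient $\eta\in[-1/8,1/8]$ and the same link $g\in\cG$, with $1/2\le g'\le3/2$ on $[-1,1]$. For a sufficiently large fixed $L$, the family $\cM$ satisfies (A1)--(A7), as well as conditions (C1)--(C4) of LQZ.

\begin{thm}\label{thm:lower}
{\rm (Lower bounds).}
\begin{enumerate}
\item[(i)] If $m/T^{2s}$ does not tend to zero, no estimator $\check\eta$ satisfies $(mT/\Theta)^{1/2}(\check\eta-\eta)\convD N(0,1)$ along every sequence of models in $\cM$.
\item[(ii)] If $m/T^{2s}\to\infty$, then for all $M>0$ and $u\in(-1,1)$,
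\begin{align*}
\liminf_{T\to\infty}\ \inf_{\check\eta}\ \sup_{\cM}\ &P\{(mT)^{1/2}|\check\eta-\eta|>M\}\ge1/2,\\
\liminf_{T\to\infty}\ \inf_{\check g}\ \sup_{\cM}\ &P\{(mT)^{s/(2s+1)}|\check g(u)-g(u)|>M\}\ge1/2.
\end{align*}
\item[(iii)] Keep (\ref{design}) and the Gaussian errors, and let all links be the identity on $[-1,1]$. Let the coefficients take the values $0$ and $\gamma_2\le1/8$, each for at least $m/3$ individuals. If $m$ is large and $\gamma_2\le\sqrt{\log m/T}$, then every estimator of the partition is wrong with probability at least $1/2$ for some partition.
\end{enumerate}
\end{thm}

Thus the limit law of Theorem \ref{thm:main}(i) is uniformly attainable over this model class if and only if $m=o(T^{2s})$. When $m/T^{2s}\to\infty$, both pooled rates are lost. The second bound in (ii) is the discretisation effect which Cai and Yuan (2011) found for mean curves under a common design. Parts (i) and (ii) show that the index coefficient has the same threshold. Since $a_T\asymp\sqrt{\log T/T}$ for $p\le T^{1/3}/\log^4T$, part (iii) shows that our coefficient separation has the optimal order for exact recovery when $m$ grows as a power of $T$. We make no claim of sharpness for smaller model classes, such as those with covariates independent across individuals.

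\appendix
\section*{Appendix A. Proofs of Main Results}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Assumptions and notations}

Let $X_t$ and $\epsilon_t$ collect the covariates and errors of all individuals at time $t$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|_\infty$ for the largest absolute entry of a vector. The integer $s\ge2$, the numbers $L\ge2$ and $\rho\in(0,1)$, the nondegenerate interval $\cI$, and the function $d_0$ below are fixed. Conditions (A1)--(A6) hold for every $i$.

\begin{itemize}
\item[(A1)] The processes $\{X_t\}$ and $\{\epsilon_t\}$ are stationary and independent of each other. The process $(X_t,\epsilon_t)$ is $\alpha$-mixing with $\alpha(l)\le\rho^l$.
\item[(A2)] $E\epsilon_{it}=0$, $E\exp(\epsilon_{it}^2/L)\le2$, and $\|a\tp\epsilon_t\|_5\le L\|a\|$ for $a\in\mathbb R^m$. The covariance matrix of the $mT$ errors has no eigenvalue below $1/L$.
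\item[(A3)] $|X_{it,j}|\le L$, and $E\{(v\tp\bar X_{it})^4\mid U^0_{it}\}\le L$ for unit vectors $v$. The support of $U_{it}^0$ is an interval $\cI_i$ with $\cI\subset\cI_i\subset[1-L,L-1]$, on which $U^0_{it}$ has a density between $1/L$ and $L$. The map $u\mapsto E(\bar X_{it}\mid U^0_{it}=u)$ is $L$-Lipschitz.
\item[(A4)] $g_i\in\cG$, the class of $C^s$ functions on $\mathbb R$ which vanish outside $[-L,L]$ and whose derivatives of orders $0,\ldots,s$ are bounded by $L$. Also $\beta_i\in\cB_i$, a known subset of $\{b:\|b\|\le L\}$.
\item[(A5)] For $\|b-\beta_i\|\le1/L$, the matrix $E[g_i'(U_{it}(b))^2\var\{\bar X_{it}\mid U_{it}(b)\}]$ has no eigenvalue below $1/L$. For every $x>0$, we have $\|g(U_{it}(b))-g_i(U^0_{it})\|_2\ge d_0(x)>0$ whenever $g\in\cG$, $b\in\cB_i$ and $\|b-\beta_i\|\ge x$.
\item[(A6)] $H_2$ is fixed, $|G_{2,k}|\ge mp/L$ for each $k$, and $p\le LT^{1/3}$.
\item[(A7)] $|G(i)|\ge m/L$. Moreover, either $m\log^{4s+2}T=o(T^{2s})$, or the pairs $(U^0_{jt},U^0_{jt'})$, $j\in G(i)$, $t\ne t'$, have densities bounded by $L$.
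\end{itemize}

\begin{rmk}\label{rmk:ass}\rm
As in LQZ, the dependence between the covariates of different individuals is unrestricted. Their proof also uses independence of the two processes, sub-Gaussian errors and nondegenerate variances. The compact support in (A4) is a convention, since only the values of $g_i$ on $\cI_i$ enter the model. A bound on $\|\beta_i\|$ follows from their (C4) when $g_i'$ is bounded, because
\[
\beta_i\tp\{\bar X_{it}-E(\bar X_{it}\mid U^0_{it})\}=-\{X_{it,0}-E(X_{it,0}\mid U^0_{it})\}.
\]
Their (C1) then bounds the support of the index.

There are four additions. First, the fifth moment bound in (A2) replaces their covariance condition (C2) and supplies a Lyapunov condition. It holds, for example, if $\epsilon_t$ is Gaussian with bounded covariance eigenvalues. Second, (A3) has a conditional moment bound, which is automatic for bounded $p$. Third, (A5) includes global identification, whereas LQZ analyse a local minimiser near the truth. Fourth, (A7) uses pair densities, but only for the link and only within a logarithmic factor of the threshold. In the other direction, we need the conditional mean in (A3) to be Lipschitz at the true index only, while they assume two derivatives for all nearby indices.
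\end{rmk}

The letters $c$ and $C$ denote positive constants which do not depend on $i$ or $T$, and $T$ is always large. ``With high probability'' means with probability $1-O(T^{-B})$ for any prescribed $B$, the constants being allowed to depend on $B$. In the proofs of Theorems \ref{thm:init} and \ref{thm:main}, $m$ is bounded by a power of $T$, so such statements hold for all individuals simultaneously.

We use two standard mixing inequalities; see Rio (2017). If $Y$ and $Y'$ depend on time intervals at distance $l$, and $1/a+1/b<1$, then
\begin{equation}\label{dav}
|\cov(Y,Y')|\le C\rho^{l(1-1/a-1/b)}\|Y\|_a\|Y'\|_b .
\end{equation}
If $Y_1,\ldots,Y_N$, possibly complex, depend on successive intervals at distance at least $l$, then
\begin{equation}\label{prod}
\Big|E\prod_jY_j-\prod_jEY_j\Big|\le16N\rho^l\prod_j\|Y_j\|_\infty .
\end{equation}
By (A2) and (\ref{dav}), for nonrandom $w_t\in\mathbb R^m$,
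\begin{equation}\label{varb}
L^{-1}\sum_t\|w_t\|^2\le\var\Big(\sum_tw_t\tp\epsilon_t\Big)\le C\sum_t\|w_t\|^2.
\end{equation}

We also use Theorem 2 of Merlev\`ede, Peligrad and Rio (2009). For centred, geometrically $\alpha$-mixing variables $Y_t$ bounded by $M$, it gives
\[
P\Big(\Big|\sum_{t\le n}Y_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{nv^2+M^2+xM\log^2n}\Big),
\]
where $v^2=\sup_t\{\var(Y_t)+2\sum_{t'>t}|\cov(Y_t,Y_{t'})|\}$. Let $Y_t$ be a fixed function of $(X_t,\epsilon_t)$ bounded by $M$. Splitting the lags at $C\log T$ shows that $v^2\le C(EY_1^2\log T+M^2/T)$. Hence, for $x\ge1$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\Big|\sum_{t\in\cT_\nu}(Y_t-EY_t)\Big|\le C\big\{(T\,EY_1^2\,x\log T)^{1/2}+Mx\log^2T\big\}.
\end{equation}

Finally, let $\zeta=e_T^{2/5}$. By (A6), $\zeta=o(T^{-1/10})$ and $\sqrt p\,e_T=O(T^{-1/6}\log^2T)$.

\subsection{Proof summary}

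In A.3 we analyse one update (\ref{update}) with the true partition and a nonrandom trial value. We bound the approximation error for each individual separately, and average only the noise across individuals. In A.4 we prove Theorem \ref{thm:init}, which gives recovery of the groups, and deduce Theorem \ref{thm:main} by iterating the update. In A.5 we perturb the link at scale $1/T$. Under common covariates this perturbation acts as an additional error which averaging over individuals does not reduce.

\subsection{Proof of asymptotic property for the oracle update}

From now on $W_{it}=p^{-1/2}J_i\tp\bar X_{it}$. The operator norm of $p^{-1/2}J_i$ is at most one and $H_2$ is fixed, so
\[
\|W_{it}\|\le C\sqrt p,\qquad E(\|W_{it}\|^4\mid U_{it}^0)\le C.
\]
The function $\mu_i(u)=E(W_{it}\mid U^0_{it}=u)$ is bounded and Lipschitz, and we extend it continuously by constants outside $\cI_i$. We have $Z_{it}=g_i'(U_{it}^0)\{W_{it}-\mu_i(U^0_{it})\}$. By (A5) and (A6),
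\[
v\tp Av\ge(Lmp)^{-1}\sum_k|G_{2,k}|v_k^2\ge L^{-2}\|v\|^2.
\]
Together with (\ref{varb}), this shows that $A$, $\Sigma$ and $\Theta$ have eigenvalues bounded and bounded away from zero. Put $\bar S=(mT)^{-1}\sum_{i,t}Z_{it}\epsilon_{it}=O_p((mT)^{-1/2})$.

\begin{prop}\label{prop}
Assume (A1)--(A6) and $m\le T^{2s}$. Let $\theta$ and $\delta$ be nonrandom, with $\|\theta-\theta_0\|\le\Delta$, $\Delta=O(T^{-3/10})$, $\Delta=o(\delta)$, $\delta\to0$ and $T\delta\to\infty$. The update computed with the true partition satisfies
\[
\Psi(\theta,\delta)-\theta_0=A^{-1}\bar S+o_p((mT)^{-1/2})+O_p\big\{\delta^sT^{-1/2}+\delta^{s+1}+(\delta^{s-1}+\zeta+\Delta)\Delta\big\}.
\]
\end{prop}

\pf In the first two steps we fix and omit $i$ and $\nu$. All bounds are uniform in them. Since $|U_t-U_t^0|\le C\sqrt p\Delta=o(1)$, only the $O(1/\delta)$ cells meeting $[-L,L]$ matter, and sums over $k$ run over these cells. Put $\kappa=\delta+\Delta/\delta=o(1)$, and define
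\[
\tilde W_t=W_t-\mu(k\delta)\ \mbox{ for }U_t\in I_k,\qquad S_k=\sum_{t\in\cC}\tilde W_t1\{U_t\in I_k\}.
\]
Then $z_t=\omega_k(N_k^{\cC}\tilde W_t-S_k)$ for $t\in\cE$ with $U_t\in I_k$. Since $N^{\cF}_k$ is a diagonal entry of $Q_k$, we have $|\omega_k|\le C/(T\delta)$.

The quantities whose expectations we bound in (\ref{weights}) and (\ref{approx}) below can be expanded into at most $T^C$ products of four factors. Each factor depends on one fold and is bounded by $T^C$. By (\ref{prod}), replacing the folds by independent copies changes these expectations by at most $T^C\rho^{\sqrt T}$, which is smaller than every power of $T^{-1}$. We therefore treat the folds as independent in Steps 1 and 2.

\step{STEP 1. The weights approximate $Z_t$.} We show that
\begin{equation}\label{weights}
E\sum_{t\in\cE}\|z_t-Z_t\|^2+E\sum_{t\in\cF}\|z_t\|^2=o(T).
\end{equation}
For $t\in\cE$ with $U_t\in I_k$,
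\begin{equation}\label{four}
z_t-Z_t=\omega_k(N_k^{\cC}-N_k^{\cF})\tilde W_t-\omega_kS_k+\{\chi_k\tilde g'(k\delta)-g'(k\delta)\}\tilde W_t+\{g'(k\delta)\tilde W_t-Z_t\}.
\end{equation}
We bound the second moments of the four terms. Lemma \ref{lem:cross} gives $E[(1+\|\tilde W_t\|^2)1\{U_t\in I_k\}]\le C\delta$ and $\|ES_k\|\le CT\delta\kappa$. Also $EN_k^{\cC}=EN_k^{\cF}$. By the trace bound in Lemma \ref{lem:cell}, the first two terms contribute at most
\[
\frac{C\delta}{(T\delta)^2}\sum_k\big\{E(N_k^{\cC}-N_k^{\cF})^2+E\|S_k\|^2\big\}\le\frac C{T\delta}+C\kappa^2=o(1).
\]
The fourth term is bounded by $C(1+\|W_t\|)(\delta+\Delta\|W_t\|)$ and contributes $O(\delta^2)$.

For the third term, call a cell interior if it is contained in $\cI_i$. If $U_t$ is in no interior cell, then either $U_t^0$ is within $\delta$ of an end of $\cI_i$, or an end of the union of the interior cells lies between $U_t^0$ and $U_t$. By (A3) and (\ref{cross}), this event contributes $O(\delta)$. For an interior cell, Lemma \ref{lem:cross} and the choice of $\tau$ give $\lambda_{\min}(EQ_k)\ge2\tau n\delta-Cn\Delta$. Chebyshev's inequality and Lemma \ref{lem:cell} then give
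\[
\delta\sum_{k\ {\rm interior}}P(\chi_k=0)\le\frac{C\delta}{(T\delta)^2}\sum_kE\|Q_k-EQ_k\|^2\le\frac C{T\delta}.
\]
On interior cells, $E\{\tilde g'(k\delta)-g'(k\delta)\}^2\le C\zeta^2$ by Lemma \ref{lem:pilot}. So the third term contributes $o(1)$, and the first sum in (\ref{weights}) is $o(T)$.

By (\ref{zF}), a cell with $\chi_k=1$ adds $\tr(M_kQ_k^{-1}M_k\tp)\le C\|M_k\|^2/(T\delta)$ to the second sum, where
\[
M_k=\omega_k\Big\{N_k^{\cC}\sum_{t\in\cE}\tilde W_t\pi_k(U_t)\tp-S_k\sum_{t\in\cE}\pi_k(U_t)\tp\Big\}.
\]
Each entry in the braces is a difference of two products of independent cell sums. In each product, the factor containing $\tilde W_t$ has mean $O(T\delta\kappa)$ by Lemma \ref{lem:cross}. Hence (\ref{bil2}) gives
\[
E\sum_{t\in\cF}\|z_t\|^2\le CT\{\kappa^2+(T\delta)^{-1}\}=o(T).
\]

\step{STEP 2. The approximation error of one individual.} We show that
\begin{equation}\label{approx}
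E\Big\|\sum_tz_tg(U_t)\Big\|^2\le C\delta^{2s}(T+T^2\kappa^2).
\end{equation}
On $I_k$, write $g$ as its Taylor polynomial of degree $s-1$ at $k\delta$ plus $\delta^s\phi_k$, and set $\phi_k=0$ elsewhere. Then $\phi_k$ is a profile on $I_k$, in the sense defined before Lemma \ref{lem:cross}. Put
\[
\varphi_k(x)=T\delta\,\omega_k\Big\{\phi_k(x)-\pi_k(x)\tp Q_k^{-1}\sum_{t\in\cF}\pi_k(U_t)\phi_k(U_t)\Big\}.
\]
When $\chi_k=1$, the vector multiplying $\pi_k(x)\tp$ has norm at most $CN_k^{\cF}/(T\delta)$, and $|\omega_k|\le L/N_k^{\cF}$. Thus $\varphi_k$ is also a profile, with nonrandom constants. It depends only on the folds $\cP$ and $\cF$. The weights annihilate the Taylor polynomials, so
\[
\sum_tz_tg(U_t)=\frac{\delta^s}{T\delta}\sum_k\Big\{N_k^{\cC}\sum_{t\in\cE}\tilde W_t\varphi_k(U_t)-S_k\sum_{t\in\cE}\varphi_k(U_t)\Big\}.
\]
Condition on $\cP$ and $\cF$. In each of the two products, the factor containing $\tilde W_t$ again has mean $O(T\delta\kappa)$. Applying (\ref{bil1}) to each coordinate proves (\ref{approx}).

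Minkowski's inequality, which needs no assumption on dependence across $i$, now gives
\begin{equation}\label{approx2}
\frac1{mT}\sum_{i,\nu,t}z_{it}^\nu g_i(U_{it})=O_p(\delta^sT^{-1/2}+\delta^{s+1}+\delta^{s-1}\Delta).
\end{equation}

\step{STEP 3. The noise.} We return to the actual joint law of the folds. Fix $\nu$ and put $d_{it}=z_{it}^\nu-Z_{it}$ for $t\in\cE$. Conditionally on the collection $X$ of all covariates, the errors keep their law, and $d_{it}$ is a function of the errors in $\cP$, bounded by $T^C$. By (\ref{dav}), for $t,t'\in\cE$,
\[
E(d_{it}\tp d_{i't'}\epsilon_{it}\epsilon_{i't'}\mid X)=E(d_{it}\tp d_{i't'}\mid X)\,E(\epsilon_{it}\epsilon_{i't'})+O(T^C\rho^{\sqrt T/2}).
\]
There are polynomially many such terms. Summing them and using (\ref{varb}) and (\ref{weights}), we get
\[
E\Big\|\sum_i\sum_{t\in\cE}d_{it}\epsilon_{it}\Big\|^2\le CE\sum_i\sum_{t\in\cE}\|d_{it}\|^2+o(1)=o(mT).
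\]
The same argument applies to $d_{it}=z^\nu_{it}$, $t\in\cF$. Each fold is the evaluation fold once. The $O(\sqrt T)$ periods outside the folds contribute variance $O(m\sqrt T)$ to $mT\bar S$. Therefore
\begin{equation}\label{noise}
\frac1{mT}\sum_{i,\nu,t}z^\nu_{it}\epsilon_{it}=\bar S+o_p((mT)^{-1/2}).
\end{equation}

\step{STEP 4. Linearisation.} Write
\begin{equation}\label{lin}
y_{it}=g_i(U_{it})+\tilde g'_{i\nu}(U_{it})(U_{it}^0-U_{it})+R^\nu_{it}+\epsilon_{it}.
\end{equation}
By Taylor's theorem,
\begin{equation}\label{rem}
|R_{it}^\nu|\le|(g_i'-\tilde g_{i\nu}')(U_{it}^0)|\,|U_{it}-U^0_{it}|+2L|U_{it}-U^0_{it}|^2.
\end{equation}
Here $U^0_{it}-U_{it}=W_{it}\tp(\theta_0-\theta)$, so Lemma \ref{lem:pilot} gives $\|R^\nu_{it}\|_2\le C(\zeta+\Delta)\Delta$. By (\ref{weights}), $E\sum_t\|z^\nu_{it}\|^2\le CT$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{rem2}
\frac1{mT}\sum_{i,\nu,t}z_{it}^\nu R^\nu_{it}=O_p\{(\zeta+\Delta)\Delta\}.
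\end{equation}
In the same way, (\ref{weights}) and Lemma \ref{lem:pilot} give
\[
\frac1{mT}\sum_{i,\nu,t}z_{it}^\nu\tilde g'_{i\nu}(U_{it})W_{it}\tp=\frac1{mT}\sum_{i,t}Z_{it}g_i'(U^0_{it})W_{it}\tp+o_p(1).
\]
The average on the right has mean $A$. The entries of its summands have bounded second moments and are bounded by $Cp$. The bound on $v^2$ before (\ref{bern}) shows that each individual's time average has variance $O(\log T/T)$. By Minkowski's inequality, the average is $A+o_p(1)$. Substituting (\ref{lin}) into (\ref{update}) and using (\ref{approx2}), (\ref{noise}) and (\ref{rem2}) proves the proposition. \eop

\subsection{Proof of Theorems \ref{thm:init} and \ref{thm:main}}

\step{STEP 1. Proof of Theorem \ref{thm:init}.} The bound for $\tilde g_i$ is in Lemma \ref{lem:pilot}. For $\tilde\beta_i$, omit $i$, and first replace the pilot by a nonrandom $(\tilde g,\tilde b)\in\cN_i$ which satisfies the bounds of that lemma. Write $U_t=U_{it}(\tilde b)$. All sums in this step are over $\cT_2$.

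We have $|U_t-U^0_t|\le C\sqrt p\,e_T=o(1)$. So there are $O(\sqrt T)$ possible cells, and $|\tilde g'(U_t)-g'(U_t)|=o(1)$ uniformly. Let $\check V_t$ be $V_t$ minus its conditional mean given the cell of $U_t$. Its entries are bounded. The cell is a function of $U_t$, so (A5) and (A3) give
\[
E\check V_t\check V_t\tp\succeq E\{\tilde g'(U_t)^2\var(\bar X_t\mid U_t)\}\succeq cI_p.
\]
Let $P_k$ be the probability of cell $k$, $N_k$ its count, and $D_k$ the sum of $\check V_t$ over it. Then
\[
\sum_t\dot V_t\dot V_t\tp=\sum_t\check V_t\check V_t\tp-\sum_{k:N_k\ge1}D_kD_k\tp/N_k.
\]
Apply (\ref{bern}) entrywise with $x=C\log T$. With high probability, the first sum on the right is within $Cp\sqrt T\log T=o(T)$ of its mean in Frobenius norm, and for all $k$
\[
|D_k|_\infty\le C(\sqrt{TP_k}\log T+\log^3T),\qquad TP_k\le C(N_k+\log^3T).
\]
The second sum then has trace at most $Cp\sqrt T\log^6T=o(T)$. Hence, with high probability,
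\begin{equation}\label{gram}
\sum_t\dot V_t\dot V_t\tp\succeq cTI_p.
\end{equation}

Use (\ref{lin}), whose linear term is now $V_t\tp(\beta-\tilde b)$. Let $u_t$ be the left end of the cell containing $U_t$. The $\dot V_t$ sum to zero in every cell, so
\[
\tilde\beta-\beta=\Big(\sum_t\dot V_t\dot V_t\tp\Big)^{-1}\sum_t\dot V_t\{g(U_t)-g(u_t)+R_t+\epsilon_t\}.
\]
We have $|g(U_t)-g(u_t)|\le LT^{-1/2}$. By (\ref{rem}), H\"older's inequality and the $L^4$ bound of Lemma \ref{lem:pilot}, $ER_t^2\le Ce_T^3$. Also $|R_t|\le C\sqrt p\,e_T$. Applying (\ref{bern}) to $R_t^2$ gives $\sum_tR_t^2\le C(Te_T^3+1)$ with high probability. By (\ref{gram}), the terms other than $\epsilon_t$ therefore contribute a vector of Euclidean norm at most $C(T^{-1/2}+e_T^{3/2})\le Ca_T$.

Each coordinate of the remaining term has the form $\sum_tc_t\epsilon_t$, with $c_t$ depending only on the covariates. On the event (\ref{gram}), $\sum_tc_t^2\le C/T$ and $\max_t|c_t|\le C\sqrt p/T\le CT^{-5/6}$. Lemma \ref{lem:weighted}, applied conditionally on the covariates, bounds every coordinate by $C\sqrt{\log T/T}$.

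Thus, for each nonrandom pilot as above, the event $|\tilde\beta-\beta|_\infty>Ca_T$ depends only on $\cT_2$ and has probability $O(T^{-B})$. The actual pilot depends only on $\cT_1$. Summing over its possible values and using the definition of $\alpha$ adds at most $|\cN_i|\rho^{\sqrt T}$ to this probability. This is negligible, since $\log|\cN_i|=o(\sqrt T)$ by (\ref{entropy}). Lemma \ref{lem:pilot} and a union bound over $i$ complete the proof.

\step{STEP 2. Recovery of the groups.} On the event of Theorem \ref{thm:init}, estimates of equal coefficients differ by at most $2\lambda_2/3$. Estimates of unequal coefficients are correctly ordered and differ by at least $4\lambda_2/3$. So the partition and its labels are recovered, and
\[
\|\theta^{(0)}-\theta_0\|\le C\sqrt p\,a_T\le CT^{-1/3}\log^3T=o(\Delta_0).
\]
The same argument gives $\hat G(i)=G(i)$ under the conditions of part (ii). We may therefore work with the true groups.

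\step{STEP 3. The coefficients.} Since $m=o(T^{2s})$, we have $Th=(T^{2s}/m)^{1/(2s+1)}\to\infty$. Since $h^{s+1/2}=(mT)^{-1/2}$, it follows that
\begin{equation}\label{key}
h^sT^{-1/2}+h^{s+1}=(mT)^{-1/2}\{(Th)^{-1/2}+h^{1/2}\}=o((mT)^{-1/2}).
\end{equation}

Suppose that $\theta^{(r)}-\theta_0=O_p(\Delta_r)$. For large $M$, with probability arbitrarily close to one, $[\theta^{(r)}]_{\Delta_r}$ is a grid point within $M\Delta_r$ of $\theta_0$. These points are nonrandom and their number is bounded. So Proposition \ref{prop}, with $\Delta=M\Delta_r$ and $\delta=\delta_r$, applies to all of them simultaneously, and hence to the rounded iterate.

We have $\Delta_{r+1}\ge T^{-1/10}\Delta_r$. Since $h^{s-1}\le T^{-1/5}$ and $\Delta_r\le T^{-3/10}$, we also have
\[
\delta_r^{s-1}+\zeta+\Delta_r=o(T^{-1/10}),\qquad
\delta_r^sT^{-1/2}+\delta_r^{s+1}\le h^sT^{-1/2}+h^{s+1}+2\Delta_r^{3/2}=o(\Delta_{r+1}),
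\]
where the last equality uses (\ref{key}). Thus
\[
\theta^{(r+1)}-\theta_0=A^{-1}\bar S+o_p(\Delta_{r+1})=O_p(\Delta_{r+1}).
\]
The number of updates is fixed and $\Delta_{10s+2}=(mT)^{-1/2}$. By induction,
\begin{equation}\label{linear}
\hat\theta-\theta_0=A^{-1}\bar S+o_p((mT)^{-1/2}).
\end{equation}
For a unit vector $v$, apply Lemma \ref{lem:clt} with $w_{it}=m^{-1/2}v\tp\Theta^{-1/2}A^{-1}Z_{it}$. Here $Eq_t\asymp1$ and $q_t\le Cp$, so $E(q_1+\cdots+q_\ell)^2\le Cp\ell^2=o(T\ell)$. The variance in that lemma equals one. The Cram\'er--Wold device and (\ref{linear}) prove part (i).

\step{STEP 4. The link.} Write $G=G(i)$, $N=|G|Th\asymp h^{-2s}$, and $I=[u-h,u+h]\subset\cI$. Let
\[
\pi(x)=1\{x\in I\}\Big(1,\frac{x-u}h,\ldots,\Big(\frac{x-u}h\Big)^{s-1}\Big)\tp,\qquad
Q=\frac1{|G|h}\sum_{j\in G}E\pi(U^0_{jt})\pi(U^0_{jt})\tp .
\]
By (A3), $Q$ has eigenvalues bounded and bounded away from zero. On $I$, Taylor's theorem gives $g_i=\pi\tp b_*+h^s\phi$, where $\phi$ is a profile and ${\bf e}_1\tp b_*=g_i(u)$, with ${\bf e}_1=(1,0,\ldots,0)\tp$. Define
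\[
r_i(u)=h^s{\bf e}_1\tp Q^{-1}\frac1{|G|h}\sum_{j\in G}E\pi(U^0_{jt})\phi(U^0_{jt})=O(h^s).
\]

Let $\ell=\lceil\log^2T\rceil$. Uniformly in $j\in G$,
\begin{equation}\label{block}
E\Big(h^{-1}\sum_{t\le\ell}1\{U^0_{jt}\in I\}\Big)^2=o(T\ell).
\end{equation}
Indeed, the left side is always at most $C\ell^2/h$, which suffices under the first alternative of (A7). Under the second it is at most $C(\ell/h+\ell^2)$. Now let $f$ be a profile on $I$, and cut $\sum_tf(U_{jt}^0)$ into blocks of length $\ell$. Using (\ref{block}) for equal or adjacent blocks and (\ref{dav}) for the others gives
\begin{equation}\label{lln}
\max_{j\in G}\var\Big\{(Th)^{-1}\sum_tf(U_{jt}^0)\Big\}\to0.
\end{equation}

By (\ref{linear}) and rounding, it suffices to obtain an expansion, with leading terms free of $\theta$, for each nonrandom $\theta$ with $\|\theta-\theta_0\|\le\Delta=M(mT)^{-1/2}=o(h^s)$. Sums below run over $j\in G$ and $t\le T$. Lemma \ref{lem:cross}, (\ref{lln}) and Minkowski's inequality give
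\[
N^{-1}\sum\pi(U_{jt})\pi(U_{jt})\tp=Q+o_p(1),\qquad
N^{-1}\sum\{(\pi\phi)(U_{jt})-E(\pi\phi)(U_{jt}^0)\}=o_p(1).
\]
Lemma \ref{lem:cross} and (\ref{varb}) also give
\begin{align*}
E\Big\|N^{-1}\sum\pi(U_{jt})\{g_j(U_{jt}^0)-g_j(U_{jt})\}\Big\|&\le C\Delta=o(h^s),\\
E\Big\|N^{-1}\sum\{\pi(U_{jt})-\pi(U^0_{jt})\}\epsilon_{jt}\Big\|^2&\le\frac{C\Delta}{Nh}=o(h^{2s}),
\end{align*}
and $N^{-1}\sum\pi(U_{jt}^0)\epsilon_{jt}=O_p(h^s)$. Substitution in the least squares formula yields
\[
\hat g_i(u)-g_i(u)-r_i(u)=(NT)^{-1/2}\sum w_{jt}\epsilon_{jt}+o_p(h^s),\qquad
w_{jt}=\frac{{\bf e}_1\tp Q^{-1}\pi(U_{jt}^0)}{\sqrt{|G|h}}.
\]
Set $w_{jt}=0$ for $j\notin G$. Then $Eq_t={\bf e}_1\tp Q^{-1}{\bf e}_1\asymp1$ and
\[
q_t\le C(|G|h)^{-1}\sum_{j\in G}1\{U^0_{jt}\in I\}\le C/h=o(T).
\]
By (\ref{block}) and Minkowski's inequality, Lemma \ref{lem:clt} applies. Part (ii) follows with
\[
\sigma_i(u)^2=\frac m{|G|}\var\Big(T^{-1/2}\sum w_{jt}\epsilon_{jt}\Big)\asymp1.
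\]
\eop

\subsection{Proof of Theorem \ref{thm:lower}}

\step{STEP 1. The family satisfies the conditions.} Write $\bar X_t=(1-x_t^2)\xi_t$, and take $\cI=[-1,1]$ and $\cB_i=[-1/8,1/8]$. For $|b|\le1/4$, the maps $x\mapsto x\pm b(1-x^2)$ are smooth bijections of $[-1,1]$ with derivatives in $[1/2,3/2]$. Denote their inverses by $x_\pm(u)$. The index $U_t(b)$ has density $(x_+'+x_-')/4$. Given $U_t(b)=u$, the variable $\bar X_t$ takes the values $\pm(1-x_\pm(u)^2)$ with probabilities proportional to $x'_\pm(u)$. Its conditional mean is therefore smooth, and its conditional variance is bounded below for $|u|\le1/2$, uniformly in $b$. For any function $f$, the bound $g'\ge1/2$ gives
\[
\|f(U_t(b))-g(U_t(\eta))\|_2^2\ge E\var\{g(U_t(\eta))\mid U_t(b)\}\ge\tfrac14(b-\eta)^2E\var\{\bar X_t\mid U_t(b)\}.
\]
This verifies (A3) and (A5), and the corresponding conditions of LQZ. The other conditions are immediate. In this family $\Theta=1/A$. Moreover, $A\to A_0:=E\bar X_t^2=8/15$ when $\eta\to0$ and $\sup_{[-1,1]}|g'-1|\to0$.

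We take $L$ so large that some $g_*\in\cG$ equals the identity on $[-1,1]$ and has derivatives of orders $0,\ldots,s$ bounded by $L-1$.

\step{STEP 2. Two mixtures.} Suppose that $m\ge cT^{2s}$, and fix $\kappa\in(0,1/8]$, $a>0$ and $z>0$. Let $\psi:\mathbb R\to[0,1]$ be smooth, zero outside $[\kappa,1-\kappa]$, and one on $[2\kappa,1-2\kappa]$. Divide $[-1,1]$ into $K=\lceil T/\kappa\rceil$ equal cells, and let $\psi_k$ be $\psi$ rescaled from $[0,1]$ to cell $k$. With $\upsilon_k$ independent and uniform on $[-1,1]$, draw the common link as
\[
g=g_*+am^{-1/2}\sum_k\upsilon_k\psi_k .
\]
Since $s\ge2$, we have $\sup_{[-1,1]}|g'-1|\to0$ uniformly in the $\upsilon_k$. The link is in $\cG$ provided that
\begin{equation}\label{amp}
C_\kappa\,a\,m^{-1/2}T^s\le1,
\end{equation}
where $C_\kappa$ depends only on $\kappa$, $\psi$ and $s$. Let $P_0$ and $P_1$ be the resulting mixture laws of the data when $\eta=0$ and when $\eta=\eta_*:=z(A_0mT)^{-1/2}$.

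Let $f_a$ be the density of $a\upsilon_1+N_0$, where $N_0$ is an independent standard normal variable. Its Fisher information for location is
\[
J_a=E\{E(N_0\mid a\upsilon_1+N_0)\}^2.
\]
We have $J_a<1$, since $N_0$ is not a function of the sum. Given that the sum is $y$, $N_0$ is a standard normal truncated to $[y-a,y+a]$. As $a\to\infty$, the two ends tend to $-\infty$ and $\infty$ in probability, so the conditional mean tends to zero. Its fourth moment is at most 3, and hence $J_a\to0$. We claim that
\begin{equation}\label{KL}
\limsup\KL(P_0,P_1)\le\Lambda z^2/2,\qquad \Lambda=1-(1-7\kappa)(1-J_a)<1.
\end{equation}

The covariates and $Y_t=m^{-1/2}\sum_iy_{it}$, $t\le T$, are sufficient. Condition on the covariates. The index differs between the two hypotheses by at most $\eta_*=o(1/K)$, and the $\psi_k$ vanish near the cell ends. So, under both hypotheses, $Y_t$ involves only the $\upsilon_k$ of the cell containing $x_t$. Different cells are independent, and their divergences add. Put $d_t=\sqrt m\,\eta_*\bar X_t$. Then $|d_t|\le Cz/\sqrt T$ and $E\sum_td_t^2=z^2$.

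Call $t$ isolated if $x_t$ is alone in its cell and lies in the part corresponding to $[3\kappa,1-3\kappa]$. For such $t$, $Y_t-\sqrt m\,x_t$ has density $f_a$ under $P_0$ and $f_a(\cdot-d_t)$ under $P_1$. The third derivative of $\log f_a$ is the third conditional cumulant of the bounded variable $a\upsilon_1$, so it is bounded. By Taylor's theorem, this cell has divergence $J_ad_t^2/2+O(|d_t|^3)$.

For any other cell, joint convexity bounds the divergence by its average with $\upsilon_k$ given. Given $\upsilon_k$, the observations are Gaussian and their means differ by at most $|d_t|\sup_{[-1,1]}|g'|$. The divergence is thus at most $\{1+o(1)\}\sum d_t^2/2$, summed over that cell.

Given $x_t$, the probability of being alone is at least $1-T/K\ge1-\kappa$. By a Riemann sum, the central parts of the cells carry a fraction $1-6\kappa+o(1)$ of $E\bar X_t^2$. Therefore $E\sum_td_t^21\{t\mbox{ isolated}\}\ge(1-7\kappa)z^2+o(1)$, which proves (\ref{KL}).

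\step{STEP 3. Part (i).} Pass to a subsequence with $m\ge cT^{2s}$. Take $\kappa=1/8$, and fix $a>0$ small enough for (\ref{amp}). Then $\Lambda<1$ does not depend on $z$. If the stated limit held along every sequence in $\cM$, it would hold uniformly over $\cM$, and so under both mixtures. For $\Omega=\{(A_0mT)^{1/2}\check\eta\le\sqrt z\}$ we would get
\[
P_0(\Omega)\to\Phi(\sqrt z),\qquad P_1(\Omega)\to\Phi(\sqrt z-z),
\]
where $\Phi$ is the standard normal distribution function. The data processing inequality gives $\KL(P_0,P_1)\ge-P_0(\Omega)\log P_1(\Omega)-\log2$. Hence
\[
\Lambda z^2/2\ge-\Phi(\sqrt z)\log\Phi(\sqrt z-z)-\log2\qquad\mbox{for every }z>0.
\]
The right side is $\{1+o(1)\}z^2/2$ as $z\to\infty$, which contradicts $\Lambda<1$.

\step{STEP 4. Part (ii).} Now (\ref{amp}) holds eventually for every fixed $a$ and $\kappa$. Fix $z>2M\sqrt{A_0}$. No estimate is within $M(mT)^{-1/2}$ of both $0$ and $\eta_*$, so the two error probabilities sum to at least $1-{\rm TV}(P_0,P_1)$. Taking $a$ large and $\kappa$ small makes $\Lambda$ arbitrarily small. Pinsker's inequality and (\ref{KL}) give the first bound.

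For the second, take $\eta=0$ and the two links
\[
g_*(x)\pm2Mh^s\psi\big(\tfrac12+(x-u)T/\kappa\big).
\]
Both give models in $\cM$ eventually, since $Th\to0$. They differ by $4Mh^s$ at $u$. With probability at least $1-\kappa$ they agree at every $x_t$, so the total variation distance is at most $\kappa$. Letting $\kappa\to0$ proves the bound.

\step{STEP 5. Part (iii).} Start from a configuration with $\lfloor m/2\rfloor$ zero coefficients, and form $\lfloor m/2\rfloor$ alternatives by changing one of them to $\gamma_2$. For large $m$, these give distinct admissible partitions. Each has divergence $TA_0\gamma_2^2/2\le(4/15)\log m$ from the starting configuration. By Fano's inequality, the average error probability over the alternatives is at least
\[
1-\frac{(4/15)\log m+\log2}{\log\lfloor m/2\rfloor},
\]
which tends to $11/15$. \eop

\section*{Appendix B. Proof of Lemmas}
\setcounter{equation}{0}
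\renewcommand{\theequation}{B.\arabic{equation}}

Conditions (A1)--(A6) are assumed throughout. In the first two lemmas we may replace $\epsilon_{it}$ by $\epsilon_{it}1\{|\epsilon_{it}|\le\log T\}$ minus its mean. By (A2), both the probability of any truncation and the subtracted mean are smaller than every power of $T^{-1}$.

\begin{lemma}\label{lem:pilot}
Let $D=\tilde g_{i\nu}-g_i$. With high probability,
\[
\|\tilde b_{i\nu}-\beta_i\|+\|D\|_{L^2(\cI_i)}\le Ce_T,\qquad \|D'\|_{L^4(\cI_i)}\le Ce_T^{1/2},\qquad \sup_{\cI_i}|D'|\le C\zeta.
\]
\end{lemma}

\pf A bounded $C^2$ class on a bounded interval has supremum norm entropy $O(x^{-1/2})$ at radius $x$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). With the volume bound for $\cB_i$, this gives
\begin{equation}\label{entropy}
\log|\cN_i|\le C(p+T^{1/5})\log T.
\end{equation}
For $(g,b)\in\cN_i$ put $d_t=g(U_{it}(b))-g_i(U^0_{it})$. Up to a term free of $(g,b)$, the criterion is $\sum_tY_t$ with $Y_t=d_t^2-2d_t\epsilon_{it}$. After truncation, $|Y_t|\le C\log T$, $EY_t=\|d_t\|_2^2$ and $EY_t^2\le C\|d_t\|_2^2$. Apply (\ref{bern}) with $x=C(p+T^{1/5})\log T$. With high probability, over the whole net,
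\[
\Big|n^{-1}\sum_tY_t-\|d_1\|_2^2\Big|\le\tfrac12\|d_1\|_2^2+Ce_T^2.
\]
Some element of the net has $\|d_1\|_2\le CT^{-2/5}$. So the minimiser has $\|d_1\|_2\le Ce_T$. Put $v=\tilde b_{i\nu}-\beta_i$. By (A5), $\|v\|=o(1)$ uniformly on this event, and by (A3),
\[
\|D\|_{L^2(\cI_i)}\le C(e_T+\|v\|).
\]

The Gagliardo--Nirenberg inequality on $\cI_i$ (Nirenberg, 1959) states that
\[
\|D'\|_{L^4}\le C\big(\|D''\|_{L^\infty}^{1/2}\|D\|_{L^2}^{1/2}+\|D\|_{L^2}\big).
\]
The constant is uniform because the lengths of the $\cI_i$ are bounded above and below. Since $D'$ is bounded and Lipschitz, we also have $\sup_{\cI_i}|D'|^5\le C\|D'\|_{L^4}^4$. In particular, $\sup_{\cI_i}|D'|=o(1)$. At the minimiser,
\[
d_t=D(U^0_{it})+\tilde g'_{i\nu}(U^0_{it})\bar X_{it}\tp v+O\{(\bar X_{it}\tp v)^2\}.
\]
Subtracting the conditional mean given $U^0_{it}$ cannot increase the $L^2$ norm. So (A5) and (A3) give $\|d_t\|_2\ge\{L^{-1/2}-o(1)\}\|v\|$. Hence $\|v\|\le Ce_T$, and the other bounds follow from the preceding inequalities. \eop

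\begin{lemma}\label{lem:weighted}
If $c_1,\ldots,c_T$ are nonrandom, $\sum_tc_t^2\le C/T$ and $\max_t|c_t|\le CT^{-5/6}$, then $|\sum_tc_t\epsilon_{it}|\le C\sqrt{\log T/T}$ with high probability.
\end{lemma}

\pf Truncate the errors and form sums $Y_j$ over consecutive blocks of length $\lceil T^{1/4}\rceil$. Then $|Y_j|\le CT^{-7/12}\log T\le1$, and $\sum_jEY_j^2\le C/T$ by (\ref{dav}). Let $S$ be the sum over the odd blocks, and let $r=\lceil B\log T\rceil$. Expand $S^{2r}$ and apply (\ref{prod}) to each term. This shows that $ES^{2r}$ differs from its value for independent blocks by at most $CrT^{2r}\rho^{T^{1/4}}\le T^{-r}$. For independent blocks, integrating Bernstein's inequality gives
\[
\|S\|_{2r}\le C\big(\sqrt{r/T}+rT^{-7/12}\log T\big)\le C\sqrt{r/T}.
\]
The last bound therefore holds for the actual blocks too. Markov's inequality gives $P(|S|>C\sqrt{r/T})\le e^{-2r}$ after increasing $C$. The even blocks are treated in the same way. \eop

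In the next two lemmas we omit $i$. The vector $\theta$ is nonrandom, $\|\theta-\theta_0\|\le\Delta\le\delta\le1$, and $U=U^0+W\tp(\theta-\theta_0)$. A \emph{profile} on an interval $I$ of length $\delta$ is a function which vanishes outside $I$, is bounded by $C$, and is $C/\delta$-Lipschitz on $I$. It may jump at the ends of $I$.

\begin{lemma}\label{lem:cross}
For every $x\in\mathbb R$,
\begin{equation}\label{cross}
E\big[(1+\|W\|^2)1\{|U^0-x|\le|U-U^0|\}\big]\le C\Delta.
\end{equation}
If $I$ has length $\delta$, $x\in I$, and $\phi$ is a profile on $I$, then
\begin{gather*}
E[(1+\|W\|^2)1\{U\in I\}]\le C\delta,\qquad E[(1+\|W\|)|\phi(U)-\phi(U^0)|]\le C\Delta,\\
\|E[\{W-\mu(x)\}\phi(U)]\|\le C(\delta^2+\Delta).
\end{gather*}
\end{lemma}

\pf We have $|U-U^0|\le\Delta\|W\|$. Given $U^0=u$, the conditional fourth moment bound shows that the expectation in (\ref{cross}) is at most $C\min\{1,\Delta^2/(u-x)^2\}$. Integrating against the bounded density gives (\ref{cross}).

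If $U\in I$, then either $U^0\in I$ or the event in (\ref{cross}) occurs at an end of $I$. This gives the next bound. If that event occurs at neither end, then $|\phi(U)-\phi(U^0)|\le C(\Delta/\delta)\|W\|1\{U^0\in I\}$, which gives the third bound. For the last, replace $\phi(U)$ by $\phi(U^0)$ at cost $C\Delta$, and note that
\[
E[\{W-\mu(x)\}\phi(U^0)]=E[\{\mu(U^0)-\mu(x)\}\phi(U^0)]=O(\delta^2).
\]
\eop

A \emph{cell sum} is a vector $F$ with entries $F_k=\sum_{t\in\cT_\nu}Y_t1\{U_t\in I_k\}$, where $Y_t$ is a fixed real function of $X_{it}$ with $|Y_t|\le C(1+\|W_t\|)$, and $k$ runs over $O(1/\delta)$ cells. The trace bound below uses a random sign argument familiar from density estimation under strong mixing (Rio, 2017, Chapter 1). The Frobenius bound is what lets us reach $m=o(T^{2s})$ for the coefficients without a logarithmic loss or a condition on joint densities.

\begin{lemma}\label{lem:cell}
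The covariance matrix $\Gamma$ of a cell sum satisfies
\[
a\tp\Gamma a\le CT|a|_\infty^2,\qquad \tr\,\Gamma\le CT,\qquad \|\Gamma\|^2\le CT^2\delta.
\]
If $F$ and $F'$ are independent cell sums, $T\delta\ge1$, and $|EF'|_\infty\le CT\delta\kappa$ with $\kappa\le1$, then
\begin{align}
E\Big(\sum_kF_kF_k'\Big)^2&\le C(T\delta)^2(T+T^2\kappa^2),\label{bil1}\\
\sum_kE(F_kF_k')^2&\le C(T\delta)^3\,T\{\kappa^2+(T\delta)^{-1}\}.\label{bil2}
\end{align}
\end{lemma}

\pf Write $\Gamma=\sum_{|l|<n}(n-|l|)\Gamma_l$, where $\Gamma_l$ is the lag $l$ covariance matrix of the vector $(Y_t1\{U_t\in I_k\})_k$. At most one entry of this vector is nonzero. By (\ref{dav}) with fourth moments, and by the Cauchy--Schwarz inequality with Lemma \ref{lem:cross}, respectively,
\[
|a\tp\Gamma_lb|\le C\rho^{|l|/2}|a|_\infty|b|_\infty,\qquad |a\tp\Gamma_lb|\le C\delta\|a\|\|b\|.
\]
The first inequality gives the bound on $a\tp\Gamma a$. Averaging it over vectors $a$ of independent random signs gives the trace bound.

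Let $\Gamma_{l,k}$ be row $k$ of $\Gamma_l$, and let $b$ be a vector of independent random signs. By Khintchine's inequality and the first inequality above,
\[
\sum_k\|\Gamma_{l,k}\|\le CE\sum_k|(\Gamma_lb)_k|\le C\rho^{|l|/2}.
\]
The second inequality gives $\max_k\|\Gamma_{l,k}\|\le C\delta$. Multiplying, $\|\Gamma_l\|^2\le C\delta\rho^{|l|/2}$. Summing the norms over $l$ gives $\|\Gamma\|\le CT\sqrt\delta$.

Now let $f=EF$, $f'=EF'$, and let $\Gamma'$ be the covariance matrix of $F'$. Lemma \ref{lem:cross} gives $|f|_\infty\le CT\delta$. By independence,
\begin{align*}
E(F\tp F')^2&=(f\tp f')^2+f\tp\Gamma'f+(f')\tp\Gamma f'+\tr(\Gamma\Gamma')\\
&\le C\{T^4\delta^2\kappa^2+T(T\delta)^2+T^2\delta\},\\
\sum_kE(F_kF_k')^2&=\sum_k(f_k^2+\Gamma_{kk})\{(f_k')^2+\Gamma'_{kk}\}\\
&\le C\{T^4\delta^3\kappa^2+T(T\delta)^2+T^2\delta\}.
\end{align*}
Since $T^2\delta\le T(T\delta)^2$, these are (\ref{bil1}) and (\ref{bil2}). \eop

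\begin{lemma}\label{lem:clt}
Let $w_t=w(X_t)\in\mathbb R^m$, where the function $w$ may depend on $T$. Put $q_t=\|w_t\|^2$ and $\ell=\lceil\log^2T\rceil$. Suppose that $Eq_t\asymp1$, $\|q_t\|_\infty=o(T)$, and $E(q_1+\cdots+q_\ell)^2=o(T\ell)$. Then $S=T^{-1/2}\sum_tw_t\tp\epsilon_t$ has variance $\sigma^2\asymp1$, and $S/\sigma\convD N(0,1)$.
\end{lemma}

\pf The order of $\sigma^2$ follows from (\ref{varb}). The conditional variance of $S$ given the covariates is
\[
\sigma_X^2=\sum_lT^{-1}\sum_tY_{t,l},\qquad Y_{t,l}=w_t\tp E(\epsilon_t\epsilon_{t+l}\tp)w_{t+l},
\]
where $1\le t,t+l\le T$. By (\ref{dav}), $|Y_{t,l}|\le C\rho^{|l|/2}(q_t+q_{t+l})$. Fix $l$ and cut the inner sum into blocks of length $\ell$. Each block has second moment $o(T\ell)$, and nonadjacent blocks have covariance at most $T^C\rho^{\ell-|l|}$. Hence $\var(T^{-1}\sum_tY_{t,l})\to0$. Dominated convergence in $l$ gives $E|\sigma_X^2-\sigma^2|\to0$. By (\ref{varb}), $T^{-1}\sum_tq_t\le L\sigma_X^2$.

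It is therefore enough to prove the limit for nonrandom $w_t$ such that $\var(S)\asymp1$ and the numbers $c_t=\|w_t\|/\sqrt T$ satisfy $\sum_tc_t^2\le C$ and $c_*=\max_tc_t\to0$. Choose integers $N\to\infty$ with $Nc_*\to0$. Split the periods into at most $N$ consecutive blocks, each with $\sum c_t^2\le C/N$. Remove the first $N$ periods of each block, or the whole block if it is shorter. By (\ref{varb}), the removed part has variance at most $CN^2c_*^2\to0$. By (\ref{prod}), the characteristic function of the rest differs from that for independent blocks by at most $16N\rho^N\to0$.

Put $Y_t=T^{-1/2}w_t\tp\epsilon_t$, so that $EY_t=0$ and $\|Y_t\|_5\le Lc_t$. For $t_1\le t_2\le t_3\le t_4$, apply (\ref{dav}) with exponents $5$ and $5/3$ across the larger of the first and last gaps. This gives
\[
|EY_{t_1}Y_{t_2}Y_{t_3}Y_{t_4}|\le Cc_{t_1}c_{t_2}c_{t_3}c_{t_4}\,\rho^{(t_2-t_1+t_4-t_3)/10}.
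\]
The fourth moment of a block sum is thus at most $C(\sum_{\rm block}c_t^2)^2\le C/N^2$. These moments sum to $O(1/N)$, and Lyapunov's theorem completes the proof. \eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. {\it Econometrica} 83, 1147--1184.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Annals of Statistics} 39, 2330--2355.
\item Chen, J., Gao, J. and Li, D. (2013). Estimation in single-index panel data models with heterogeneous link functions. {\it Econometric Reviews} 32, 928--955.
\item Dong, C., Gao, J. and Peng, B. (2015). Semiparametric single-index panel data models with cross-sectional dependence. {\it Journal of Econometrics} 188, 301--312.
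\item Dzemski, A. and Okui, R. (2021). Convergence rate of estimators of clustered panel models with misclassification. {\it Economics Letters} 203; arXiv:2008.04708.
\item Honor\'e, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In {\it Identification and Inference for Econometric Models}. Cambridge University Press.
\item Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. {\it Annals of Statistics} 44, 1193--1233.
\item Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it Journal of the American Statistical Association} 110, 175--194.
\item Lian, H., Qiao, X. and Zhang, W. (2017). Homogeneity pursuit in single index models based panel data analysis. arXiv:1706.00857. Journal version: {\it Journal of Business and Economic Statistics} 39 (2021), 386--401.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. {\it IMS Collections} 5, 273--292.
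\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Nirenberg, L. (1959). On elliptic partial differential equations. {\it Annali della Scuola Normale Superiore di Pisa} 13, 115--162.
\item Rio, E. (2017). {\it Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. {\it Annals of Statistics} 14, 1139--1151.
\item Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. {\it Econometrica} 84, 2215--2264.
\item Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
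\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. {\it Journal of the Royal Statistical Society, Series B} 79, 5--27.
\item Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. {\it Journal of Econometrics} 220, 272--295.
\item Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. {\it Annals of Statistics} 44, 1400--1437.
\item Zhu, J., Jin, X. and Han, Y. (2026). Homogeneity pursuit of panel data with sparsity. arXiv:2610.40193.
\end{list}

\end{document}
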